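# Exponential Trade-offs when Enforcing Exact Symmetries in Arbitrary Analytic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that an exactly equivariant architecture which realizes all equivariant functions of an unconstrained transformer can be forced to be exponentially larger than that transformer. The bound is unconditional. It applies to every real-analytic network built from algebraic operations and standard activations (softmax, tanh, SiLU, GELU and others), at any depth, with any analytic dependence on its parameters, and whether or not its layers are equivariant. It follows from a structure theorem. Each equivariant function $f$ carries a canonical representation $\mathcal U(f)$ of the finite symmetry group $G$, and an equivariant architecture of cost $s$ has one representation, of dimension at most $s$, that contains $\mathcal U(f)$ for every $f$ it realizes. For any group of sign flips on $n$ channels and a transformer of width $O(n)$ and depth $O(\log n)$, the least possible overhead lies between $|G|/4$ and $|G|$. For these groups, group averaging is therefore optimal up to a factor of four. For a single attention layer on enough copies of the regular representation, we determine the least cost exactly for every finite group.

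## 1 Introduction

When a task has a known symmetry, building it into the model should ideally remove the functions that violate the symmetry and nothing else. Call an equivariant architecture *complete* for an unconstrained baseline if it realizes every equivariant function of that baseline. For a finite group $G$ there is always one, namely the average of the baseline over $G$. It takes $|G|$ forward passes, which is prohibitive for large groups.

Ông & Bökman (2026) showed that completeness is not free for multi-head self-attention (MHSA). The equivariant layers with a given number and dimension of heads fall into a very large number of components, and a polynomial parameterization of the weights covers at most one. Chen & Wang (2026) extended this to looped attention and analytic parameterizations. These results leave three ways out.

First, they compare models of the same size, and a slightly larger model might be complete. Indeed, all the components counted by Ông & Bökman lie in one architecture once the head dimension is raised to the token dimension. They ask how small a complete model can be, and list depth and compute among the things their results do not address.

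Second, the equivariant model need not resemble the baseline. It could use tensor products, determinants or separating invariants, and a second network could generate its weights.

Third, its layers need not be equivariant. Lower bounds for symmetric circuits (Dawar & Wilsenach, 2020) assume that the group acts on the computation, and those for averaging schemes (Tahmasebi & Weber, 2026) treat the baseline as a black box. Neither applies to a general algorithm whose output happens to be equivariant.

In this paper we close all three for real-analytic networks. We first prove a structure theorem. The first-order deformations of $f$ that respect all of its polynomial differential equations form a representation $\mathcal U(f)$ of $G$. We show that an equivariant architecture has a fixed representation, with dimension bounded by its cost, into which all of these embed. We then construct, for each nontrivial character of a sign group, a small equivariant transformer whose representation contains many copies of that character. A complete architecture has to pay for each character separately.

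This has two consequences for model design.

*The choice of a representation cannot be avoided (Theorem 1).* Even an architecture that specifies no group action on its hidden features has committed to one. The representation present at a random initialization contains that of every function the architecture can realize.

*Keeping all options open can be exponentially expensive (Theorem 2).* For independent sign flips of $n$ channels, a complete architecture costs at least $2^{n-2}$ times as much as the baseline.

Like those of Ông & Bökman, our results concern exact equivariance and exact realization. Section 5 explains what changes without these hypotheses.

## 2 Preliminaries: Architectures and Completeness

***Analytic architectures.*** We want a model of computation generous enough that a lower bound does not depend on design choices. We therefore make all algebraic operations free and charge only for activations.

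An **activation of order $r$** is a solution $y:I\to\mathbb R^r$, on an open interval $I$, of a system
$$y'(t)=P(t,y(t)),\qquad P\text{ polynomial}.$$
The exponential, the sigmoid and $\tanh$ have order one. The pairs $(\sin,\cos)$, $(\log t,1/t)$, (softplus, sigmoid) and (Gaussian distribution function, Gaussian density) have order two. SiLU and GELU are obtained from these by multiplying by $t$.

**Definition 1.** Let $\Omega\subset\mathbb R^p\times\mathbb R^N$ be open and connected, with parameters $\theta\in\mathbb R^p$ and inputs $x\in\mathbb R^N$. Let $\mathbb K$ be the fraction field of the real-analytic functions on $\Omega$. Let $\mathbb F_0\subset\mathbb K$ be generated by $x_1,\dots,x_N$ and all analytic functions whose $x$-derivatives vanish.

An **analytic architecture** is an analytic map $A:\Omega\to\mathbb R^m$ together with **gates** $w_j=y_j\circ v_j$, $1\le j\le J$, such that:

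1. $y_j:I_j\to\mathbb R^{r_j}$ is an activation of order $r_j$;
2. $v_j:\Omega\to I_j$ is analytic and algebraic over $\mathbb F_{j-1}$, where $\mathbb F_j$ is generated by $\mathbb F_{j-1}$ and the components of $w_j$;
3. the components of $A$ are algebraic over $\mathbb F_J$.

Its **cost** is $s=\sum_j r_j$.

Sums, products, quotients and roots are thus free, as long as the gate inputs and the output are analytic. This covers linear layers, tensor products, matrix inverses and normalization layers. Every analytic function of the parameters is free as well. For the activations listed above, an architecture of cost $s$ performs at least $s/2$ operations per forward pass.

***Equivariance and completeness.*** Throughout, $G$ is a finite group acting linearly on $\mathbb R^N$ and $\mathbb R^m$. It acts on maps by $(g\cdot f)(x)=g\,f(g^{-1}x)$. A **region** is a nonempty, connected, $G$-stable open subset of $\mathbb R^N$.

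**Definition 2.** The architecture $A$ is **equivariant** if $\Omega$ is $G$-stable and $A(\theta,gx)=gA(\theta,x)$ on $\Omega$. It **realizes** an analytic map $f:\mathbb R^N\to\mathbb R^m$ if there are a parameter $\theta$ and a region $B$ with $\{\theta\}\times B\subset\Omega$ and $A(\theta,\cdot)=f$ on $B$. It is **complete** for a class of maps if it is equivariant and realizes every equivariant map in the class.

Usually $\Omega=\mathbb R^p\times\mathbb R^N$. Allowing smaller domains only strengthens our lower bounds.

***Transformers.*** An MHSA layer with $H$ heads of dimension $d$ acts on $L$ tokens by
$$\mathrm{MHSA}(z)_i=\sum_{h=1}^H\sum_{j=1}^L\operatorname{softmax}_j\!\big(z_i^\top M_hz_j\big)\,R_hz_j ,$$
where the QK matrices $M_h$ and the OV matrices $R_h$ have rank at most $d$. After subtracting the score at $j=i$, each head uses $L(L-1)$ exponentials.

Our deep baseline embeds each token linearly in $\mathbb R^D$, applies $\Delta$ residual layers $z\mapsto z+\mathrm{MHSA}(\mathrm{Norm}(z))$, and reads one scalar per token linearly. Here $\mathrm{Norm}$ is either the identity or the tokenwise LayerNorm
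$$z\mapsto \Pi z\big/\sqrt{\epsilon+|\Pi z|^2/D},$$
where $\epsilon>0$ and $\Pi$ subtracts the mean of the coordinates. The baseline is an analytic architecture of cost
$$s_0=\Delta HL(L-1).$$

**Example 1.** The group average $|G|^{-1}\sum_g g\cdot f_\theta$ of a baseline $f_\theta$ of cost $s_0$ is complete and has cost $|G|s_0$. So is any other procedure that makes every $f_\theta$ equivariant and leaves the equivariant ones unchanged, at whatever cost it incurs. Our bounds apply to all such procedures that fit Definition 1, including those that inspect the weights.

## 3 The Structure Theorem for Equivariant Architectures

A general equivariant computation has no heads or neurons for $G$ to permute. We look for a group action in the function itself.

An **equation** of an analytic map $f:\mathbb R^N\to\mathbb R^m$ is a real polynomial $Q(x,(Y_\alpha)_\alpha)$ that vanishes identically when each vector of variables $Y_\alpha$ is replaced by $\partial^\alpha f$. Its linearization at $f$ is
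$$\mathrm{Lin}_Q(\varphi)=\sum_\alpha\frac{\partial Q}{\partial Y_\alpha}\big(x,(\partial^\beta f)_\beta\big)\cdot\partial^\alpha\varphi .$$

**Definition 3.** The **deformation space** $\mathcal U(f)$ is the real vector space of all $m$-tuples $\varphi$ of quotients of analytic functions such that $\mathrm{Lin}_Q(\varphi)=0$ for every equation $Q$ of $f$.

In other words, $f+\varepsilon\varphi$ satisfies all equations of $f$ to first order in $\varepsilon$. If $f$ is equivariant, then $G$ preserves its set of equations, so $\mathcal U(f)$ is a representation of $G$.

**Example 2.** If $f$ is a polynomial, then $Y_0=f(x)$ is a system of equations of $f$, so $\mathcal U(f)=0$. For the attention layers of Lemma 3 below, adding a constant to one attention score gives a deformation. The group permutes these deformations as it permutes the heads.

**Theorem 1 (Structure of equivariant architectures).** *Let $A$ be an equivariant analytic architecture of cost $s$. There is a real representation $W$ of $G$ with $\dim W\le s$ such that:*

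1. *$\mathcal U(f)$ is isomorphic to a subrepresentation of $W$ for every $f$ realized by $A$;*
2. *if $\Omega=\Theta\times\mathbb R^N$, then $\mathcal U(A(\theta,\cdot))\cong W$ for almost every $\theta\in\Theta$.*

The proof is in Appendix B. Part (1) holds at every parameter, including those at which gates coincide or cancel. This is essential, since an architecture may realize a given target only at such a parameter.

**Example 3.** Let $G=\{\pm1\}^n$ act on $\mathbb R^n$. For nonempty $S\subset\{1,\dots,n\}$ put $x_S=\prod_{i\in S}x_i$. The function $\cosh x_S$ is invariant and costs one exponential. Since $e^{x_S}$ is transcendental over $\mathbb R(x)$, every equation of $\cosh x_S$ is also satisfied by $\cosh(x_S+\varepsilon)$. Hence $\sinh x_S\in\mathcal U(\cosh x_S)$.

The functions $\sinh x_S$ transform by distinct characters. By Theorem 1, an invariant architecture that realizes every $\cosh x_S$ has cost at least $2^n-1$. The naive architecture $\sum_S\theta_S\cosh x_S$ is therefore optimal.

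## 4 A Lower Bound on the Cost of Complete Architectures

Our second main result shows that the phenomenon of Example 3 occurs inside ordinary transformers.

**Theorem 2 (Group averaging is optimal for sign groups).** *Let $n\ge2$, and let $G$ be any nontrivial subgroup of $\{\pm1\}^n$. Let $G$ act on input tokens in $\mathbb R^2\oplus\mathbb R^n$ by flipping the signs of the last $n$ channels, and trivially on the output. Consider the transformer baseline with*
$$L\ge2,\qquad d\ge1,\qquad D\ge 2n+2,\qquad H\ge n\text{ even},\qquad \Delta\ge2\lceil\log_2n\rceil .$$
*It contains $|G|-1$ invariant functions such that any equivariant analytic architecture realizing $k\ge1$ of them has cost at least $(k+1)s_0/4$. In particular, the least cost $s^*$ of a complete analytic architecture satisfies*
$$\tfrac14\,|G|\,s_0\ \le\ s^*\ \le\ |G|\,s_0 .$$

The proof is in Appendix C. Each of the $|G|-1$ functions is computed by a layerwise equivariant transformer of the baseline's size, so the overhead comes entirely from not knowing which one is needed. Using several architectures does not help: their costs must add up to at least $|G|s_0/4$.

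Adding residual MLP sublayers, biases or learned gains enlarges the baseline, so the same lower bound on $s^*$ holds. With RMSNorm in place of LayerNorm, the proof gives $s^*\ge|G|s_0/(2\Delta)$.

**Example 4.** Graph transformers often attach to each node its entries in $n$ Laplacian eigenvectors. Each eigenvector is defined only up to sign (Lim et al., 2023), which gives the action above with $G=\{\pm1\}^n$. Take $n=32$ and a baseline with 10 layers, 32 heads and width at least 66. Every complete analytic architecture costs at least $2^{30}s_0$. One that costs $1000\,s_0$ realizes fewer than $4000$ of the $2^{32}-1$ functions in Theorem 2.

For a single layer, the bound supplied by Theorem 1 is attained. Let $\nu_G(H)$ be the least dimension of a real representation of $G$ that contains the permutation representation $\mathbb R^X$ of every $G$-set $X$ with $H$ elements. Equivalently,
$$\nu_G(H)=\sum_\rho\ \max_{|X|=H}\ \dim e_\rho\mathbb R^X ,$$
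where $\rho$ runs over the real irreducible representations and $e_\rho$ projects onto the $\rho$-isotypic part.

**Theorem 3.** *Let a finite group $G$ act orthogonally on the input and output token features. Suppose that the input contains $H+1$ copies of the regular representation and that the output contains a nonzero invariant vector. Let $L\ge3$ and $d\ge1$. The least cost of an analytic architecture that is complete for one MHSA layer with $H$ heads of dimension $d$ is exactly $\nu_G(H)\,L(L-1)$.*

**Example 5.** Take $G=D_4$ and $H=8$, the main example of Ông & Bökman. The trivial representation contributes $8$ to $\nu_G(H)$. Each of the three other characters contributes $4$, attained by four orbits of size two. The two-dimensional irreducible representation contributes $4$, attained by the free orbit. So $\nu_{D_4}(8)=24$, and the overhead is exactly three, compared with eight for group averaging.

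For $G=C_2^n$ and even $H$, the overhead is $(|G|+1)/2$. For any $G$ whose order divides $H$, the trivial and free actions show that it is at least $2-1/|G|$.

## 5 Summary, Limitations & Future Work

We attached a representation to every equivariant analytic architecture and bounded its dimension by the cost (Theorem 1). This gave an exponential lower bound for architectures that are complete for deep transformers (Theorem 2), and the exact cost for one layer (Theorem 3).

*Analyticity.* The hypothesis is needed in both variables. For the full sign group, one can multiply each signed channel by the sign of its first nonzero entry and then run the baseline. This is complete and uses no extra exponentials, but it is in general discontinuous in $x$. In the parameters, bump functions can join all the functions of Theorem 2 by one $C^\infty$ curve of invariant weights passing repeatedly through zero. Our bounds do not cover such switching, and in particular they do not cover ReLU networks.

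*Approximation.* The theorems do not rule out approximate realization. Replacing the sign above by $\tanh(K\xi)$, where $\xi$ is the channel's entry at the first token, gives an invariant analytic architecture of cost $s_0+n$. It converges almost everywhere to each invariant baseline function as $K\to\infty$. Some such degeneration is necessary: if $\Omega=\mathbb R^p\times\mathbb R^N$ and a target is not realized, then by compactness its $L^2$ error on a ball can tend to zero only as the parameters diverge. Bounds that trade error against cost and parameter size remain open.

*Other costs and groups.* The construction in Theorem 3 saves exponentials at the expense of algebraic operations, so it need not be faster in practice. Theorem 1 gives large overheads only for groups with many irreducible representations of small dimension. We obtain no exponential bound for symmetric groups, and we do not treat Lie groups.

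## References

- J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.
- Y. Chen and J. Wang. Equivariance and minimum head counts in looped self-attention. arXiv:2612.43344, 2026.
- A. Dawar and G. Wilsenach. Symmetric arithmetic circuits. arXiv:2002.06451, 2020.
- N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- K. Filom, K. P. Kording and R. Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859, 2020.
- A. Garg, C. Ikenmeyer, V. Makam, R. Oliveira, M. Walter and A. Wigderson. Search problems in algebraic complexity, GCT, and hardness of generators for invariant rings. arXiv:1910.01251, 2019.
- L. Goldman. Specialization and Picard–Vessiot theory. *Transactions of the AMS* 85, 1957.
- J. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the LMS* 42, 2010.
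- K. Kohn, A.-L. Sattelberger and V. Shahverdi. Geometry of linear neural networks: equivariance and invariance under permutation groups. *SIAM Journal on Matrix Analysis and Applications*, 2025.
- E. R. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.
- D. Lim, J. Robinson, L. Zhao, T. Smidt, S. Sra, H. Maron and S. Jegelka. Sign and basis invariant networks for spectral graph representation learning. *ICLR*, 2023.
- S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
- H. Maron, E. Fetaya, N. Segol and Y. Lipman. On the universality of invariant networks. *ICML*, 2019.
- T. Ông and G. Bökman. Inherent trade-offs when enforcing correct data symmetries in multi-head self-attention. arXiv:2608.30417, 2026.
- M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics* 65, 1976.
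- V. Shahverdi, G. L. Marchetti, G. Bökman and K. Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645, 2026.
- B. Tahmasebi and M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. *ICLR*, 2026. arXiv:2512.11855.

## A Related Work

*Components of equivariance loci.* Kohn et al. (2025) found that equivariant linear maps of bounded rank form many irreducible components. Ông & Bökman (2026) proved the analogue for MHSA. Our notion of completeness is adapted from their complete families and covering models, and the upper bound in Theorem 3 uses their structure theorem. Their lower bound, and that of Chen & Wang (2026), count parameterizations of a fixed model. Shahverdi et al. (2026) derive group actions on hidden layers from identifiability. Theorem 1 needs no identifiability assumption, and its action is on deformations rather than on layers.

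*The cost of symmetry.* Maron et al. (2019) and Dawar & Wilsenach (2020) prove lower bounds for computations on which the group acts. Tahmasebi & Weber (2026) show that exact symmetry requires $|G|$ queries when enforced by linear averaging. Dym et al. (2024) give obstructions to continuous canonicalization.

The closest result for unrestricted computation is due to Garg et al. (2019). For a certain torus action, they show that no polynomial-size arithmetic circuit with parameters encodes generators of the invariant ring, unless $\mathrm{NP}\subset\mathrm{P/poly}$. Our bounds need no complexity assumption because the targets are transcendental.

*Differential algebra.* Our tools are classical. The space $\mathcal U(f)$ is an infinitesimal version of the differential Galois orbit of $f$ (Kolchin, 1973). Lemmas 1 and 2 adapt the differential-form arguments of Ax (1971) and Rosenlicht (1976); see also Kirby (2010) for extensions of derivations. Theorem 1 is an equivariant analogue of the principle that differential Galois groups shrink under specialization (Goldman, 1957). In machine learning, Filom et al. (2020) study the differential equations satisfied by networks, and Marcotte & Bruna (2026) apply Ax's theorem to interpolation by attention.

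## B Proof of Theorem 1

### B.1 Notation and flat derivations

For a region $B$, let $K$ be the fraction field of the analytic functions on $B$, and put $\partial_i=\partial/\partial x_i$. Since $B$ is connected, the elements killed by all $\partial_i$ are the real constants.

We use two standard facts in characteristic zero. A derivation from a subfield $F\subset K$ to $K$ extends to $K$. An element of $K$ is algebraic over $F$ if and only if it is killed by every derivation of $K$ that kills $F$.

Let $F\subset K$ be a subfield that contains $\mathbb R(x)$ and is stable under all $\partial_i$. A derivation $\delta:F\to K$ is **flat** if it kills $\mathbb R(x)$ and commutes with all $\partial_i$. If the components of $f$ lie in $F$, applying $\delta$ to an equation $Q$ of $f$ gives $\mathrm{Lin}_Q(\delta f)=0$.

Conversely, let $\varphi\in\mathcal U(f)$. The linearized equations say precisely that $x_i\mapsto0$ and $\partial^\alpha f\mapsto\partial^\alpha\varphi$ define a derivation. It is a flat derivation on the field $F_f$ generated by $\mathbb R(x)$ and all $\partial^\alpha f$. This remains true after restriction to any region, by the identity theorem.

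A **tower** on $B$ is a finite sequence of gates $w_j=y_j\circ v_j$ with $v_j:B\to I_j$ analytic and $v_j\in F_{j-1}$. Here $F_0$ is the algebraic closure of $\mathbb R(x)$ in $K$, and $F_j$ is the algebraic closure of $F_{j-1}(w_j)$ in $K$. The last $F_j$ is the **field of the tower**. It has finite transcendence degree over $\mathbb R$. It is stable under the $\partial_i$, because $\partial_iw_j=P_j(v_j,w_j)\,\partial_iv_j$. Concatenations and $G$-translates of towers are towers.

We also use the following observation.

> (∗) A subspace of $K^s$ that is stable under all $\partial_i$ has a basis of vectors killed by all $\partial_i$. The same holds for $\mathbb K^s$.

To see this, take the reduced row echelon basis. A derivative of one of its vectors lies in the subspace and vanishes at every pivot, so it is zero.

For an activation $y'=P(t,y)$, let $\Psi:I\to\mathrm{GL}_r(\mathbb R)$ be a fundamental solution of the linear system $\Psi'=P_y(t,y(t))\Psi$. It is analytic on all of $I$. The **defect** of a derivation $\delta$ at a gate $w=y\circ v$ is
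$$\kappa(\delta)=\Psi(v)^{-1}\big(\delta w-P(v,w)\,\delta v\big).$$
It measures the failure of the chain rule for $\delta$.

**Lemma 1.** *For each $\partial=\partial_i$, we have $\partial\,\kappa(\delta)=\kappa(\partial\delta-\delta\partial)$.*

*Proof.* Write $q=P(v,w)$ and $\eta(\delta)=\delta w-q\,\delta v$. Using $\partial w=q\,\partial v$,
$$\partial\eta(\delta)-\eta(\partial\delta-\delta\partial)=\delta(q\,\partial v)-q\,\delta\partial v-\partial q\,\delta v=\delta q\,\partial v-\partial q\,\delta v .$$
Since $P$ is a polynomial, $\delta q=P_t\,\delta v+P_y\,\delta w$ and $\partial q=(P_t+P_yq)\,\partial v$. The right side is therefore $(\partial v)P_y\,\eta(\delta)$. The claim follows from $\partial(\Psi(v)^{-1})=-(\partial v)\Psi(v)^{-1}P_y$. ∎

The calculation is formal. It holds in any differential extension field, provided $\delta$ is $\mathbb R$-linear and defined on a $\partial$-stable subfield containing $v$ and $w$.

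**Lemma 2.** *Let $F$ be the field of a tower, and let $\mathbb R(x)\subset F'\subset F$ be a subfield stable under all $\partial_i$. Every flat derivation on $F'$ extends to a flat derivation on $F$.*

*Proof.* Let $\mathcal D$ be the $K$-vector space of derivations $F\to K$ that kill $\mathbb R(x)$. It is preserved by $\delta\mapsto\partial_i\delta-\delta\partial_i$. The map sending $\delta$ to its list of defects is $K$-linear. It is injective, since a derivation with zero defects kills $F_0,F_1,\dots$ in turn. By Lemma 1, its image is stable under all $\partial_i$. By (∗) and Lemma 1, $\mathcal D$ has a $K$-basis of flat derivations.

Let $\delta$ be flat on $F'$. It extends to some element of $\mathcal D$. Hence $\delta=\sum_kb_k\,\delta_k|_{F'}$ with $b_k\in K$ and $\delta_k$ flat on $F$, and we may take the restrictions $\delta_k|_{F'}$ to be $K$-linearly independent. Taking the commutator with $\partial_i$ gives $\sum_k(\partial_ib_k)\,\delta_k|_{F'}=0$. So the $b_k$ are real, and $\sum_kb_k\delta_k$ is a flat extension. ∎

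### B.2 The proof

Let $e_\rho\in\mathbb R[G]$ be the central idempotents associated with the real irreducible representations.

**Step 1: Bounds that depend only on the architecture.** Let $\mathbb E\subset\mathbb K$ be generated by $\mathbb F_J$, the $v_j$ and the components of $A$. We claim that there are $\gamma_1,\dots,\gamma_s\in\mathbb K^m$ such that
$$\delta A=\sum_{k=1}^s\kappa_k(\delta)\,\gamma_k\tag{1}$$
for every derivation $\delta$ from $\mathbb E$ to an extension field of $\mathbb K$ that kills $\mathbb F_0$. Here $\kappa_1,\dots,\kappa_s$ are the components of the defects at all gates.

Suppose that the value of $\delta$ on each element of $\mathbb F_{j-1}$ is a $\mathbb K$-linear combination of the defects, with coefficients independent of $\delta$. Differentiating the minimal polynomial of $v_j$ shows the same for $\delta v_j$. The definition of the defect then shows it for $\delta w_j$, and hence for all of $\mathbb F_j$. Finally, differentiating the minimal polynomials of the components of $A$ proves (1).

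For $r\in\mathbb R[G]$ and a multi-index $\alpha$, define a $\mathbb K$-linear map
$$\ell_{r,\alpha}:\mathbb K^s\to\mathbb K^m,\qquad \ell_{r,\alpha}(b)=\sum_kb_k\,\partial^\alpha(r\cdot\gamma_k).$$
Let $Z$ be the common kernel of all these maps. Let $Z_\rho\supset Z$ be the common kernel of those with $r\in\mathbb R[G](1-e_\rho)$, and put $n_\rho=\dim_{\mathbb K}Z_\rho/Z$.

The subspaces $Z_\rho/Z$ of $\mathbb K^s/Z$ are independent. Indeed, suppose that $b^\rho\in Z_\rho$ and $\sum_\rho b^\rho\in Z$. If $r\in\mathbb R[G]e_\sigma$, then $\ell_{r,\alpha}$ kills every $b^\rho$ with $\rho\ne\sigma$, so it also kills $b^\sigma$. Together with $b^\sigma\in Z_\sigma$, this gives $b^\sigma\in Z$. Therefore
$$\sum_\rho n_\rho\le s.\tag{2}$$

**Step 2: Expansion at an arbitrary parameter.** Suppose that $A(\theta_0,\cdot)=f$ on a region $B$, and put $\tau=\theta-\theta_0$. Taylor expansion in $\tau$ maps analytic functions on $\Omega$ to $K[[\tau]]$. It is injective because $\Omega$ is connected. We use it to regard $\mathbb K$ as a subfield of $\widehat K=\operatorname{Frac}K[[\tau]]$. Both $G$ and the $\partial_i$ act coefficientwise, compatibly with this embedding.

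Let $F_0$ be the algebraic closure of $\mathbb R(x)$ in $K$, and let $F_j$ be that of $F_{j-1}(w_j(\theta_0,\cdot))$. We show by induction that every analytic function algebraic over $\mathbb F_j$ has all its Taylor coefficients in $F_j$.

First consider the generators of $\mathbb F_j$. The claim is clear for the $x_i$, and a function with zero $x$-derivatives has real coefficients. The coefficients of $w_j$ are polynomials in the coefficients of $v_j$ and the values $y_j^{(k)}(v_j(\theta_0,\cdot))$. The former lie in $F_{j-1}$ by induction. The latter lie in $F_j$, since each $y_j^{(k)}(t)$ is a polynomial in $t$ and $y_j(t)$.

Now let $v$ be analytic and algebraic over $\mathbb F_j$. Take any derivation of $K$ that kills $F_j$, and extend it coefficientwise to $\widehat K$. The extension kills the generators of $\mathbb F_j$, and hence kills $v$. Every coefficient of $v$ is thus killed by all such derivations, so it lies in $F_j$. This completes the induction.

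In particular, the gates specialized at $\theta_0$ form a tower on $B$. Concatenate all its $G$-translates, and let $F$ be the field of the resulting tower. Then $F$ is $G$-stable, contains $F_f$, and satisfies $\mathbb E\subset\operatorname{Frac}F[[\tau]]$.

**Step 3: Extending deformations to the whole architecture.** The group acts on the flat derivations of $F$ by conjugation. If $h\in F^m$ is equivariant, then $(g\cdot\delta)h=g\cdot(\delta h)$.

Let $\varphi_1,\dots,\varphi_n\in e_\rho\,\mathcal U(f)$ be linearly independent. By Lemma 2, there are flat derivations $\delta_l$ on $F$ with $\delta_lf=\varphi_l$. Replacing $\delta_l$ by $e_\rho\cdot\delta_l$, we may assume that $e_\rho\cdot\delta_l=\delta_l$.

Extend $\delta_l$ coefficientwise to $F[[\tau]]$, and then to its fraction field. The extension kills $\mathbb F_0$ and commutes with the $\partial_i$. Let $a^l\in K[[\tau]]^s$ be its vector of defects at the gates of $A$. By Lemma 1, $\partial_ia^l=0$ for all $i$, so
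$$a^l\in\mathbb R[[\tau]]^s .$$
Multiplication by the entries of $a^l$ therefore commutes with $G$ and with the $\partial_i$. By (1),
$$\ell_{r,\alpha}(a^l)=\partial^\alpha(r\cdot\delta_lA).\tag{3}$$

Every Taylor coefficient of $A$ is equivariant, so $e_\rho\cdot\delta_lA=\delta_lA$. Kernels commute with extension of scalars, so (3) gives $a^l\in\widehat K\otimes Z_\rho$.

Consider the matrix whose $l$-th column lists the components of $\ell_{1,\alpha}(a^l)=\partial^\alpha\delta_lA$ for all $\alpha$. At $\tau=0$ its entries are the components of the $\partial^\alpha\varphi_l$. At a point where all the $\varphi_l$ are analytic, their Taylor series in $x$ are linearly independent. Hence some $n\times n$ minor is nonzero, and the matrix has rank $n$ over $\widehat K$.

It follows that $a^1,\dots,a^n$ are independent modulo $\widehat K\otimes Z$. We conclude that
$$\dim e_\rho\,\mathcal U(f)\le n_\rho\qquad\text{for every }f\text{ realized by }A .$$
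Let $W_\rho$ have maximal dimension among the representations $e_\rho\,\mathcal U(f)$, and put $W=\bigoplus_\rho W_\rho$. Every $\mathcal U(f)$ embeds in $W$, and $\dim W\le s$ by (2). This proves part (1).

**Step 4: Generic parameters.** Suppose that $\Omega=\Theta\times\mathbb R^N$. Let $\mathcal I$ be the set of polynomials $Q(x,(Y_\alpha))$, with coefficients analytic in $\theta$, that vanish at $Y_\alpha=\partial^\alpha A$.

We first show that for almost every $\theta$, all equations of $A(\theta,\cdot)$ are specializations of elements of $\mathcal I$. Fix a finite set of monomials in $x$ and the derivatives of $A$. Choose monomials $\mu_1,\dots,\mu_q$ from it and points $x^1,\dots,x^q$, with $q$ maximal, such that
$$\Gamma(\theta)=\det\big(\mu_i(\theta,x^j)\big)\not\equiv0 .$$
For any other monomial $\mu$ in the set, the determinant enlarged by $\mu$ and a variable point vanishes identically. Expanding it writes $\Gamma\mu$ as a combination of the $\mu_i$ with coefficients analytic in $\theta$. Wherever $\Gamma(\theta)\ne0$, these relations span all linear relations among the specialized monomials. There are countably many finite sets of monomials, which proves the assertion.

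Fix $\rho$, and carry out Step 3 at a parameter where $n=\dim W_\rho$. Let $Z'_\rho\subset Z_\rho$ be defined by the additional conditions
$$\sum_kb_k\,\partial^\alpha\mathrm{Lin}_Q(\gamma_k)=0\qquad\text{for all }\alpha\text{ and all }Q\in\mathcal I,$$
where the linearization is taken at $A$. Applying $\delta_l$ to the identities in $\mathcal I$ shows that $a^l\in\widehat K\otimes Z'_\rho$. Hence $(\ell_{1,\alpha})_\alpha$ has rank at least $n$ on $Z'_\rho$.

Differentiating its defining conditions shows that $Z'_\rho$ is stable under the $\partial_i$. By (∗), it has a basis whose entries depend on $\theta$ alone. For each basis vector $b$, the tuple $\psi=\sum_kb_k\gamma_k$ satisfies $e_\rho\cdot\psi=\psi$ and $\mathrm{Lin}_Q(\psi)=0$ for all $Q\in\mathcal I$. By the rank bound, some $n$ of these tuples have a nonzero $n\times n$ minor of derivatives.

For almost every $\theta$, neither this minor nor any denominator vanishes identically in $x$. The tuples then specialize to $n$ independent elements of $e_\rho\,\mathcal U(A(\theta,\cdot))$. Together with part (1), this proves part (2). ∎

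## C Proofs of Theorems 2 and 3

### C.1 Deformations of attention heads

We use the following consequence of Ax (1971, Theorem 3). Let $u_1,\dots,u_k$ be analytic functions on $\mathbb R^N$ such that no nontrivial rational linear combination of them is constant. Then the field $\mathbb R(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})$ has transcendence degree at least $k$ over $\mathbb R$.

**Lemma 3.** *Let $X$ be a finite $G$-set. Let $t_i$ and $q_{h,i}$, for $h\in X$ and $1\le i\le L$, be analytic functions in the field of a tower on $\mathbb R^N$, with $g\cdot t_i=t_i$ and $g\cdot q_{h,i}=q_{gh,i}$. Suppose that for each orbit $O\subset X$, the constant $1$ and the functions*
$$u_{hij}=q_{h,i}\,(t_j-t_i),\qquad h\in O,\ i\ne j,$$
*are linearly independent over $\mathbb R$. Then there are real numbers $\beta_h$, constant on orbits, such that the invariant map*
$$f_i=\sum_{h\in X}\sum_{j=1}^L\operatorname{softmax}_j(\beta_h\,q_{h,i}\,t_j)\,t_j$$
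*has $L(L-1)$ copies of $\mathbb R^X$ in $\mathcal U(f)$.*

*Proof.* Let $F$ be the field of the tower. We first choose the $\beta_h$ so that the functions $E_{hij}=e^{\beta_hu_{hij}}$, $i\neq j$, are algebraically independent over $F$.

We treat one orbit at a time. Let $F'$ be generated by $F$ and the exponentials already chosen, and let $T$ be its transcendence degree over $\mathbb R$. Let $u_1,\dots,u_k$ be the functions of the next orbit. Take $\mathbb Q$-linearly independent reals $\beta^1,\dots,\beta^{T+1}$. No nontrivial rational combination of the $\beta^au_b$ is constant. By Ax's theorem, adjoining all $e^{\beta^au_b}$ to $F'$ gives transcendence degree at least $(T+1)k$.

If each of the $T+1$ blocks $(e^{\beta^au_b})_b$ were algebraically dependent over $F'$, this degree would be at most $T+(T+1)(k-1)<(T+1)k$. So some block is independent, and we use its $\beta^a$.

Put $E_{hii}=1$ and $\pi_{hij}=E_{hij}/\sum_kE_{hik}$, so that $f_i=\sum_{h,j}\pi_{hij}t_j$. On the rational function field $F(E)$, consider the derivations $\delta_{hij}=E_{hij}\,\partial/\partial E_{hij}$, $i\ne j$, which kill $F$. They are flat, because $F$ is stable under the $x$-derivatives and contains the logarithmic derivatives of every $E_{hij}$.

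Thus $\varphi_{hij}=\delta_{hij}f$ lies in $\mathcal U(f)$. Its only nonzero component is the $i$-th, which equals
$$\pi_{hij}\Big(t_j-\sum_k\pi_{hik}t_k\Big).$$
This formula shows that $g\cdot\varphi_{hij}=\varphi_{gh,i,j}$.

It remains to check independence. A real relation $\sum\lambda_{hij}\varphi_{hij}=0$ is an identity of rational functions in the $E_{hij}$ over $F$. Set one variable $E_{hij}$ to $1$ and all other variables to $0$. No denominator vanishes, and the $i$-th component becomes $\lambda_{hij}(t_j-t_i)/4$. Since $u_{hij}\ne0$, we get $\lambda_{hij}=0$. ∎

### C.2 Proof of Theorem 2

The upper bound is Example 1. For the lower bound we construct one function for each nontrivial character $\chi:G\to\{\pm1\}$.

**Step 0: Channels.** Choose an orthonormal basis of $\mathbb R^D$ whose last vector is proportional to $(1,\dots,1)$. The last coordinate is the output channel, and the others are working channels.

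At token $i$, both choices of $\mathrm{Norm}$ multiply all working channels by a common positive analytic factor. This factor depends only on the sum of their squares. Write $\tilde b_i$ for the normalized value of a channel $b$, and $\lambda>0$ for the factor at zero.

Embed the two invariant inputs in working channels $t$ and $a$, and the signed inputs in working channels $\xi_1,\dots,\xi_n$. All other channels start at zero, and at least $n-1$ working channels are still unused. Each working channel will transform by a character of $G$, so the normalization factors are invariant. Unused heads have zero weights.

**Step 1: Multiplying characters.** Call a channel $b$ *good* if it transforms by a character and the lowest homogeneous Taylor term of $b_i$ at the origin is $Q\,\xi_{k,i}$. Here the index $k$ and the nonzero polynomial $Q$ must not depend on the token $i$. The channels $\xi_k$ are good.

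Given good channels $b$ and $c$, two one-dimensional heads can write the following into an unused channel:
$$c'_i=\sum_j\Big(\operatorname{softmax}_j(\tilde b_i\tilde c_j)-\operatorname{softmax}_j(-\tilde b_i\tilde c_j)\Big)\,\tilde t_j .$$
This transforms by the product of the characters of $b$ and $c$. For small $u\in\mathbb R^L$ with mean $\bar u$,
$$\operatorname{softmax}_j(u)-\operatorname{softmax}_j(-u)=\tfrac2L(u_j-\bar u)+O(|u|^3).$$
If the lowest terms of $b_i$ and $c_i$ are $Q\xi_{k,i}$ and $Q'\xi_{l,i}$, then that of $c'_i$ is
$$\Big(\tfrac{2\lambda^3}{L}\,QQ'\sum_j(\xi_{l,j}-\bar\xi_l)\,t_j\Big)\,\xi_{k,i}.$$
The bracket is independent of $i$, and it is nonzero because $L\ge2$. So $c'$ is good.

Every character of $G$ extends to $\{\pm1\}^n$. Hence $\chi$ is the product of the characters of a nonempty set of channels $\xi_k$. A binary tree of the operations above produces a good channel $\eta$ with character $\chi$. It fits in $\lceil\log_2n\rceil$ layers, with at most $n$ heads per layer and at most $n-1$ new channels in total.

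**Step 2: Using the remaining heads.** There remain $\Delta'=\Delta-\lceil\log_2n\rceil\ge\Delta/2$ layers. Group their heads into $\Delta'H/2$ pairs, with each pair in one layer. The two heads of a pair have scores
$$\beta\,(\tilde a_i\pm\tilde\eta_i)\,\tilde t_j$$
and value $\tilde t_j$, and they add their results to the output channel. The number $\beta$ depends on the pair.

These layers leave the working channels unchanged, and the normalization factor does not depend on the output channel. So the network computes a map $f_\chi$ of the form in Lemma 3, with $q_{\pm,i}=\tilde a_i\pm\tilde\eta_i$ and with $\tilde t_j$ in place of $t_j$. An element $g$ swaps the heads of each pair exactly when $\chi(g)=-1$.

To apply the lemma, we need $1$ and the functions
$$\tilde a_i(\tilde t_j-\tilde t_i),\qquad \tilde\eta_i(\tilde t_j-\tilde t_i),\qquad i\ne j,$$
to be linearly independent. Both families vanish at the origin, and they have different characters, so we may treat them separately. Their lowest Taylor terms are $\lambda^2a_i(t_j-t_i)$ and $\lambda^2Q\,\xi_{k,i}(t_j-t_i)$. Within each family these have the same degree. They are linearly independent because, after removing the common factor, the monomial $a_it_j$ or $\xi_{k,i}t_j$ occurs only in the term indexed by $(i,j)$.

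For suitable $\beta$, Lemma 3 now shows that $\mathcal U(f_\chi)$ contains
$$\mu=\tfrac12\Delta'HL(L-1)\ \ge\ s_0/4$$
copies of $\mathbf 1\oplus\chi$.

**Step 3: Counting.** Suppose that an equivariant analytic architecture of cost $s$ realizes $k\ge1$ of the functions $f_\chi$. The representation $W$ of Theorem 1 contains $\mu$ copies of each of $k+1$ distinct characters. Hence $s\ge(k+1)\mu\ge(k+1)s_0/4$. A complete architecture has $k=|G|-1$. ∎

With RMSNorm, the output channel enters the normalization factor. In that case we place pairs only in the last layer, before which the output channel is zero. The same proof then applies with $\mu=HL(L-1)/2$.

### C.3 Proof of Theorem 3

*Lower bound.* Let $X$ be a $G$-set with $H$ elements. The permutation representation of each orbit embeds in the regular representation. So there are linearly independent linear forms $t$ and $q_h$, $h\in X$, on the input token space, with $g\cdot t=t$ and $g\cdot q_h=q_{gh}$.

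The polynomials $q_h(x_i)\big(t(x_j)-t(x_i)\big)$ satisfy the independence hypothesis of Lemma 3. Multiplying the resulting map by a nonzero invariant output vector gives an equivariant MHSA layer with $H$ heads of dimension one, and does not change the isomorphism type of its deformation space. The representation $W$ of a complete architecture thus contains $L(L-1)$ copies of $\mathbb R^X$ for every $X$. By Theorem 1, the cost is at least $\nu_G(H)L(L-1)$.

*Upper bound.* Let $X$ range over the finitely many isomorphism classes of $G$-sets with $H$ elements. Let $\Lambda_{\mathbb Q}$ be the smallest rational representation containing every $\mathbb Q^X$. Inequivalent rational irreducible representations have no real constituent in common, so $\dim\Lambda_{\mathbb Q}=\nu_G(H)$. Fix equivariant embeddings $\iota_X:\mathbb Q^X\to\Lambda_{\mathbb Q}$. By clearing denominators, choose a basis $(\lambda_b)$ of $\Lambda_{\mathbb Q}$ in which every $\iota_X(h)$, $h\in X$, has integer coordinates.

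The parameters of our architecture form a real vector space. They consist of:

- a linear map $\mathsf M$ from $\Lambda_{\mathbb Q}\otimes\mathbb R$ to QK matrices, with $\mathsf M(g\lambda)=g\mathsf M(\lambda)g^{-1}$;
- for each $X$, OV matrices $(R^X_h)_{h\in X}$ with $R^X_{gh}=gR^X_hg^{-1}$.

The output is the sum, over all $X$ and $h\in X$, of the attention heads with matrices $\mathsf M(\iota_X(h))$ and $R^X_h$. It is equivariant because $G$ permutes these heads. To evaluate it, compute the $\nu_G(H)L(L-1)$ exponentials
$$\exp\!\big(x_i^\top\mathsf M(\lambda_b)(x_j-x_i)\big),\qquad i\ne j .$$
Every exponential needed by a head is a product of integer powers of these, so all remaining operations are free.

For completeness we use Theorem 1 of Ông & Bökman (2026). It states that for $L\ge3$ and orthogonal actions, an MHSA layer is equivariant if and only if the matrices $R_M=\sum_{h:M_h=M}R_h$ satisfy $R_{gMg^{-1}}=gR_Mg^{-1}$ for all $g$ and $M$.

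Given an equivariant layer, the set $\{M:R_M\ne0\}$ is therefore a $G$-set with at most $H$ elements. Pad it with fixed points carrying zero matrices to obtain one of the sets $X$. Its QK matrices define an equivariant linear map on $\iota_X(\mathbb R^X)$. Extend this to $\mathsf M$ by zero on an invariant complement. Use the given OV matrices for this $X$, and zero for all the others. The architecture then realizes the layer. ∎
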